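# The Price of Query Specialization: Tight Time/Space/Accuracy Trade-Offs for Range Aggregate Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned model can answer range aggregate queries quickly by splitting the query space with a kd-tree and keeping a small neural network in each leaf. Existing guarantees do not say what this splitting costs. We determine the worst-case cost, up to logarithmic factors, for `COUNT` and `SUM` over $d$ attributes with normalized error $\varepsilon$. With one tree, the optimal space $\Sigma$ and query time $\tau$ satisfy $\Sigma\tau^{2d-1}=\tilde\Theta(\varepsilon^{-2d})$, and no other splitting rule does better. With $t$ trees whose outputs are combined, the exact space exponent, for every leaf size, is the value of a geometric problem: covering the unit $\ell_1$ ball with $t$ boxes. For leaves of polylogarithmic size, the exponent is $1+4/t$ when $d=2$ and $t\ge2$, and $\Theta(d/\log t)$ when $2\le t\le2^d$. Sums of ReLU networks attain these bounds. The lower bounds allow arbitrary leaf contents and an arbitrary combining rule.

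## 1 Introduction

Range aggregate queries (RAQs) ask for a statistic of the records in a box, such as the number of location reports in a rectangle on a map. We use this query as a running example. Applications often accept a small error in return for a compact model that responds quickly.

Zeighami, Shahabi and Sharan [19] proposed learning the map from queries to answers directly. Their system, NeuroSketch, rests on *query specialization*: a kd-tree partitions the queries, and each part gets its own network. A query runs only one network, so the model can grow without slowing down. Their error guarantee, the DQD bound, concerns an unpartitioned network, whose time and space coincide. Later lower bounds for learned RAQ models concern total size alone [18].

We ask how much space specialization costs, and how much of that cost can be avoided by consulting a few partitions instead of one. The second question also covers boosted tree ensembles, which are used as query models in practice [9].

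The cost comes from repetition. A feature of the data affects queries in many leaves, and each of those leaves must store it. Several trees can divide the features among themselves according to their shapes. We show that the best such division is optimal among all models of this kind.

Our contributions are as follows.

- We find the optimal space exponent for every dimension, number of trees and leaf size (Theorem 3.1).
- We evaluate it for small leaves (Proposition 3.2). In the running example, one, two, three and four trees need space $\varepsilon^{-4}$, $\varepsilon^{-3}$, $\varepsilon^{-7/3}$ and $\varepsilon^{-2}$.
- We prove that a single kd-tree is as good as a single tree with any other splitting rule (Theorem 3.7).
- We show that the same exponents govern exact range counting (Corollary 3.8).

Sec. 2 defines the problem, Sec. 3 states and proves the bounds, Sec. 4 discusses related work and Sec. 5 concludes. Deferred proofs are in Appendix A.

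## 2 Problem Definition

**Problem Setting.** A database $D$ has $n$ records. Each has a position $p\in[0,1)^d$ and a measure attribute in $[0,1]$. A query $q$ consists of bounds $0\le q_i^-\le q_i^+\le1$, and it matches the records with $q_i^-\le p_i<q_i^+$ for all $i$. The set $\mathcal Q$ of queries thus has dimension $2d$.

Let $f_D(q)$ be the `COUNT` or `SUM` of the matching records, divided by $n$. Let $f_\chi=\mathbb E f_D$ when the records are drawn independently from a distribution $\chi$. We write $\|g\|_1$ for the mean of $|g|$ over a uniformly random query.

**Partitioned Query Models.** A *forest* consists of $t$ partitions of $\mathcal Q$, called trees. Their parts, called leaves, are axis-parallel boxes in the coordinates $q_i^\pm$, intersected with $\mathcal Q$. Each leaf holds a label of $w$ bits. The answer to $q$ is
$$\hat f(q)=\Phi(q,\theta_1,\dots,\theta_t),$$
where $\theta_j$ is the label of the leaf of tree $j$ that contains $q$. Partitions and labels may depend on the data in any way. The *inference rule* $\Phi$ is any measurable function chosen before the data is seen.

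A forest with $S$ leaves in total has space $\Sigma=Sw$ and query time $\tau=tw$, the number of label bits read.

In a *ReLU forest*, the partitions are kd-trees, the labels describe ReLU networks with two hidden layers, and $\Phi$ adds the network outputs. Our constructions use trees of logarithmic height and numbers of logarithmic length, so their actual storage and evaluation costs are at most $\Sigma$ and $\tau$ times logarithmic factors.

**Problem Statement.** Given $t$, $w$ and $\varepsilon$, find the number of leaves needed to guarantee $\|\hat f-f_D\|_1\le\varepsilon$.

**Notation.** The dimension $d$ is fixed, constants may depend on it, and $\varepsilon$ is sufficiently small in terms of $d$. Logarithms have base 2. We put $L=\log(1/\varepsilon)$, and $\tilde O,\tilde\Theta$ hide powers of $L$. For $s\in\{-,+\}^d$, the vector $q^s=(q_i^{s_i})_i$ is a corner of the query box. For $k\in\mathbb N^d$, where $0\in\mathbb N$, write $|k|=\sum_i k_i$ and $\lfloor2^ky\rfloor=(\lfloor2^{k_i}y_i\rfloor)_i$. Finally, $x_+=\max(x,0)$, and $\langle x\rangle$ is the distance from $x$ to the nearest integer.

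## 3 Covering Bound for Forests Answering RAQs

### 3.1 Covering Bound Statement

#### 3.1.1 A Covering Problem

An *anchored box* is a set $P=\prod_{i=1}^d[-\beta_i^-,\beta_i^+]$ with all $\beta_i^\pm\ge0$. Its *width* is $\sum_i(\beta_i^-+\beta_i^+)$. The $\ell_1$ distance to $P$ from a point $y$ with sign pattern $s$ is
$$\operatorname{dist}(y,P)=\sum_i(|y_i|-\beta_i^{s_i})_+. \tag{1}$$

For $\omega\ge0$, let $\alpha_d(t,\omega)$ be the least $\alpha$ for which there are $t$ anchored boxes of width at most $\alpha$ such that every $y$ with $\sum_i|y_i|\le1$ is within distance $\omega$ of one of them. The minimum exists by compactness and is at most $2d$.

Adding $\gamma\ge0$ to every $\beta_i^\pm$ either makes (1) zero or lowers it by at least $\gamma$. Hence
$$\alpha_d(t,\omega+\gamma)\ge\alpha_d(t,\omega)-2d\gamma. \tag{2}$$

#### 3.1.2 Theorem Statement

**Theorem 3.1 (Covering Bound).** *Let $t\ge1$, $\omega\in[0,1]$ and $\alpha=\alpha_d(t,\omega)$.*

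*(a) For every database, and for `COUNT` or `SUM`, there is a ReLU forest with at most $t$ trees, $\tilde O(\varepsilon^{-\alpha})$ leaves and $\tilde O(\varepsilon^{-\omega})$ bits per leaf such that $\|\hat f-f_D\|_1\le\varepsilon$. Its error is also at most $\varepsilon$ at every query whose bounds are multiples of $1/u$, where $u=2^{\lceil2L\rceil}$.*

*(b) For every inference rule on $t$ labels of $w\le\varepsilon^{-\omega}$ bits, there is a distribution $\chi$, with density between $1/2$ and $3/2$, such that every forest with `COUNT` error $\|\hat f-f_\chi\|_1\le2\varepsilon$ has*
$$S\ge\varepsilon^{-\alpha}/(tL)^{O(1)}.$$

By (2), the two parts match up to logarithmic factors whenever $t$ is polylogarithmic. Part (b) also applies to `SUM`, by setting the measure attribute to 1. The next statement evaluates the exponent.

**Proposition 3.2.**

*(a) $\alpha_d(1,\omega)=2d(1-\omega)$ for $\omega\in[0,1]$.*

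*(b) For $t\ge2$, $\alpha_1(t,0)=1$ and $\alpha_2(t,0)=1+4/t$.*

*(c) For $2\le t\le2^d$, $\alpha_d(t,0)=\Theta(d/\log t)$, with absolute constants.*

*(d) For fixed $d\ge2$, we have $\alpha_d(t,0)>1$ and, as $t\to\infty$,*
$$\alpha_d(t,0)=1+(1+o(1))\left(2^d\vartheta_{d-1}/t\right)^{1/(d-1)}.$$
*Here $\vartheta_{d-1}$ is the least density of a covering of $\mathbb R^{d-1}$ by translates of a simplex.*

For example, $\vartheta_2=3/2$ [12], so $\alpha_3(t,0)=1+(1+o(1))\sqrt{12/t}$.

**One Tree Is Expensive.** For $t=1$ and $\tau$ between a sufficiently large power of $L$ and $1/\varepsilon$, the optimal trade-off is
$$\Sigma\,\tau^{2d-1}=\tilde\Theta(\varepsilon^{-2d}).$$
In the running example, a speedup by a factor $x$ costs a factor $x^3$ in space, up to logarithms.

**Gains from More Trees.** For $d\ge2$, $L^{d-1}$ trees give space $\tilde O(1/\varepsilon)$ and polylogarithmic time. No constant number of trees does so. With small leaves, bringing the exponent down to a constant independent of $d$ takes $2^{\Theta(d)}$ trees.

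**Large Databases Do Not Remove the Cost.** The hard functions $f_\chi$ are $3/2$-Lipschitz, so they are easy by the complexity measure of [19]. For $n$ independent samples, the binomial variance gives $\mathbb E\|f_D-f_\chi\|_1\le1/(2\sqrt n)$. Therefore, with probability at least $1-1/(2\varepsilon\sqrt n)$, the bound in (b) holds for every forest with error $\varepsilon$ on the observed database.

### 3.2 Covering Bound Proof

#### 3.2.1 Analysis Framework

We split the query function into components indexed by *shapes* $(s,k)$. Such a component depends on the corner $q^s$, has $2^{k_i}$ pieces along attribute $i$, and has magnitude about $2^{-|k|}$. Only shapes with $|k|\le m\approx L$ matter. There are at most
$$K=2^d(m+1)^d$$
of them, and each corresponds to the point $(s_ik_i/m)_i$ of the unit $\ell_1$ ball.

A tree that cuts coordinate $q_i^\pm$ into $2^{m\beta_i^\pm}$ parts corresponds to an anchored box. The width of the box determines the number of leaves. The distance (1) determines how many pieces of a component a leaf must store. Sec. 3.2.2 turns this into a construction, and Secs. 3.2.3 and 3.2.4 extract a covering from an arbitrary forest. The integer $m$ is chosen separately in the two directions.

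#### 3.2.2 Constructing the Forest

Call a function on $(-1,1]^d$ *$k$-nested* if at most $2^{k_1}$ breakpoints cut the first axis into intervals $(a,b]$, on each of which it is a $(k_2,\dots,k_d)$-nested function of the remaining coordinates alone. With no coordinates left, it is a constant. The boxes formed by the first $i$ rounds of cutting are its *level-$i$ pieces*. The next lemma is a form of the range tree decomposition [3].

**Lemma 3.3 (Expansion).** *Let $X$ be a random vector with finitely many values in $[0,1)^d$. Then*
$$\Pr[X_i<y_i\text{ for all }i]=\sum_{k\in\mathbb N^d}2^{-|k|}\phi_k(y),$$
*where $\phi_k$ is $\{0,1\}$-valued and $k$-nested, with breakpoints among the coordinate values of $X$.*

The breakpoints depend on the data and differ between components. One tree can nevertheless serve many components.

**Lemma 3.4 (Shared Tree).** *Take integers $h_i^\pm\ge0$ and at most $K$ functions of the form $q\mapsto\phi(q^s)$, each $k$-nested for its own shape $(s,k)$. There is a kd-tree with at most $\prod_{i,\pm}(2K2^{h_i^\pm})$ leaves, and height logarithmic in this number, in which each leaf meets at most*
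$$2^d\,2^{\sum_i(k_i-h_i^{s_i})_+}$$
*level-$d$ pieces of each function.*

*Proof of Theorem 3.1(a).* Round all positions down to multiples of $1/u$. This does not affect queries whose bounds are such multiples. It changes $f_D$ by at most $4d/u$ in 1-norm, because each of the $2d$ bounds of a random query has density at most 2.

Give each record weight 1 for `COUNT`, or its measure attribute for `SUM`. Let $\mu\le1$ be the mean weight, which we may assume is positive. Let $X$ be the rounded position of a record drawn in proportion to its weight. By inclusion–exclusion and Lemma 3.3, the rounded query function is
$$\mu\sum_{s,k}\Big(\prod_is_i\Big)2^{-|k|}\phi_k(q^s).$$
The terms with $|k|>m$ contribute $O(m^{d-1}2^{-m})$ at every query. Choose $m=L+O(\log L)$ so that this is at most $\varepsilon/2$, and drop them. Round $\mu$ to a multiple of $1/u$, at a cost of at most $K/u$.

Take an optimal family of anchored boxes. Assign each remaining term to one box within distance $\omega$ of $(s_ik_i/m)_i$. At most $K$ boxes receive a term. For each such box, apply Lemma 3.4 to its terms with $h_i^\pm=\lceil m\beta_i^\pm\rceil$. The total number of leaves is at most
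$$K(4K)^{2d}2^{m\alpha}=\tilde O(\varepsilon^{-\alpha}).$$
By (1), on each leaf the assigned terms add up to a linear combination of at most $K2^d2^{m\omega}$ indicators of pieces, with coefficients in $[-1,1]$.

We replace the indicator of $y\in\prod_i(a_i,b_i]$ by a two-sided version of the g-unit of [19]:
$$\Big(1-\sum_i\big[(1-M(y_i-a_i))_++(M(y_i-b_i))_+\big]\Big)_+,\qquad M=u^3.$$
This unit takes values in $[0,1]$. It equals the indicator unless some query bound exceeds a multiple of $1/u$ by an amount in $(0,1/M)$. That event has probability at most $4du/M$, and it never occurs for bounds that are multiples of $1/u$.

A query evaluates at most $K2^{d+m}$ units over all trees, so the replacement adds $\tilde O(\varepsilon^3)$ to the 1-norm error. The total error is below $\varepsilon$. Each unit takes $O(L)$ bits, so each leaf takes $\tilde O(\varepsilon^{-\omega})$ bits. ∎

#### 3.2.3 Bounding What Coarse Leaves Can Answer

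**Hard Distributions.** Put
$$N=2^m,\qquad \eta=\frac{2^{-m-d}}{2K},\qquad\delta=\frac1{64dK},$$
where $m$ is now the largest integer such that
$$2^{d+1}\varepsilon\le\eta\delta^d/(32K). \tag{3}$$
Then $m=L-O(\log L)$ and $N\ge16K$.

Describe a position $p$ by its orthant $s$ about the center of the cube and by the numbers $y_i=|2p_i-1|$. Let $H$ be the 1-periodic function equal to $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$, so that $\int_0^xH=\langle x\rangle$.

For each shape $(s,k)$ with $|k|=m$, draw $N$ independent uniform signs $\xi_{s,k}(j)$, indexed by $0\le j_i<2^{k_i}$. Let $\chi_\xi$ have the following density in orthant $s$:
$$1+\frac1{2K}\sum_{|k|=m}\xi_{s,k}(\lfloor2^ky\rfloor)\prod_iH(2^{k_i}y_i).$$
This lies in $[1/2,3/2]$. Each summand has integral zero, so it is a probability density.

We use only *central* queries, those with $q_i^-\le1/2\le q_i^+$ for all $i$. Give them coordinates $z_i^\pm=|2q_i^\pm-1|$, so that they form a unit cube in $\mathbb R^{2d}$. All volumes and side lengths below refer to this cube, and leaves are intersected with it. Central queries have probability $2^{-d}$, so a forest with error $2\varepsilon$ has mean error at most $2^{d+1}\varepsilon$ on them.

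Integrating the density gives the query function
$$f_\xi(z)=f_0(z)+\eta\sum_{s,\,|k|=m}\xi_{s,k}(\lfloor2^kz^s\rfloor)\Lambda_{s,k}(z),\qquad\Lambda_{s,k}(z)=\prod_i\langle2^{k_i}z_i^{s_i}\rangle, \tag{4}$$
where $f_0$ is the query function of the uniform distribution.

If some $\chi_\xi$ admits no forest with error $2\varepsilon$, there is nothing to prove. Otherwise, fix for each $\xi$ such a forest $\hat f_\xi$ with the fewest leaves.

**Overloaded Leaves.** For a leaf $B$ with side lengths $\ell_i^\pm$, define its *load* for the shape $(s,k)$ as
$$\lambda_{s,k}(B)=\prod_i\max(1,2^{k_i}\ell_i^{s_i}).$$
Put $w'=w+2m+\lceil\log t\rceil+1$ and $W=16Ktw'$. Call $B$ *overloaded* for $(s,k)$ if its load is at least $W$. Let $U_{s,k}$ be the set of central queries all of whose $t$ leaves are overloaded for $(s,k)$.

We show that this set is small, however the labels cooperate. We use a standard compression inequality.

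**Lemma 3.5 (Guessing).** *Let $\xi$ be uniform on $\{-1,1\}^N$. Suppose each word of a prefix-free binary code specifies a set of indices and a guess of $\xi_j$ for each index $j$ in that set. For any way of choosing a word as a function of $\xi$,*
$$\mathbb E[\text{number of guesses}]\le2\,\mathbb E[\text{word length}]+4\,\mathbb E[\text{number of wrong guesses}].$$

**Lemma 3.6 (Overload).** *For each shape with $|k|=m$, we have $\mathbb E_\xi\operatorname{vol}(U_{s,k})\le1/(2K)$.*

*Proof.* Let $E$ be the set where $|\hat f_\xi-f_\xi|\ge\eta\Lambda_{s,k}$. Each factor of $\Lambda_{s,k}$ is uniform on $[0,1/2]$, so $\Lambda_{s,k}\ge\delta^d$ outside a set of volume $2d\delta$. By Markov's inequality and (3), for every $\xi$,
$$\operatorname{vol}(E)\le2d\delta+\frac{2^{d+1}\varepsilon}{\eta\delta^d}\le\frac1{16K}.$$

Choose $v\in[0,1)^{2d}$ uniformly and independently of $\xi$. Let $G_v$ consist of the $N$ queries
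$$z_i^{s_i}=2^{-k_i}(j_i+v_i^{s_i}),\qquad z_i^{-s_i}=v_i^{-s_i},\qquad 0\le j_i<2^{k_i}.$$
There is one query for each sign $\xi_{s,k}(j)$. For every measurable set $A$, we have $\mathbb E_v|A\cap G_v|=N\operatorname{vol}(A)$. A leaf $B$ meets $G_v$ with probability
$$\prod_i\min(1,2^{k_i}\ell_i^{s_i})\,\ell_i^{-s_i}=\frac{N\operatorname{vol}(B)}{\lambda_{s,k}(B)}.$$
The volumes of all leaves sum to $t$. Hence the expected number of overloaded leaves meeting $G_v$ is at most $tN/W$.

Form a word that lists these leaves. For each one, write a bit 1, the index of its tree, its label and the set $B\cap G_v$. This set is a product of index intervals, so it takes $2m$ bits. End the word with a bit 0. The code is prefix-free, and the expected length is at most $1+w'tN/W$.

Condition on $v$ and on the signs of all other shapes. The word determines $U_{s,k}\cap G_v$, which consists of the queries covered by $t$ listed leaves. Through $\Phi$, it also determines $\hat f_\xi$ at these queries. At each of them, subtract from $\hat f_\xi$ all terms of (4) except that of $(s,k)$, and guess that $\xi_{s,k}(j)$ is the sign of the remainder. The guess is correct unless the query lies in $E$.

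Apply Lemma 3.5, average over the conditioning, and divide by $N$:
$$\mathbb E\operatorname{vol}(U_{s,k})\le\frac2N+\frac{2w't}{W}+\frac4{16K}\le\frac1{8K}+\frac1{8K}+\frac1{4K}=\frac1{2K}.\qquad∎$$

#### 3.2.4 Completing the Proof

Sum Lemma 3.6 over the at most $K$ shapes. For some $\xi$, the union of the sets $U_{s,k}$ has volume at most $1/2$. Fix this $\xi$, and let $S$ be the number of leaves of its forest.

Leaves of volume below $1/(4S)$ cover volume at most $1/4$. So there is a query whose leaves $B_1,\dots,B_t$ have two properties:

1. Each has volume at least $1/(4S)$.
2. For each shape with $|k|=m$, one of them has load below $W$.

Associate with $B_j$ the anchored box $P_j$ given by $\beta_i^\pm=\frac1m\log(1/\ell_i^\pm)$. By property 1, its width is at most $\log(4S)/m$.

Let $y$ be a point of the unit $\ell_1$ ball, with sign pattern $s$. Choose integers $k_i\ge\lfloor m|y_i|\rfloor$ with $|k|=m$, and take the leaf $B_j$ given by property 2. By (1),
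$$m\operatorname{dist}(y,P_j)\le d+\sum_i(k_i-m\beta_i^{s_i})_+=d+\log\lambda_{s,k}(B_j)\le d+\log W.$$
Since $w\le\varepsilon^{-\omega}$ and $m=L-O(\log L)$, the right side is at most $m(\omega+\gamma)$ with $\gamma=O(\log(tL)/m)$. The boxes $P_j$ therefore form a covering within distance $\omega+\gamma$. Using (2),
$$\log(4S)\ge m\,\alpha_d(t,\omega+\gamma)\ge m\alpha-2dm\gamma\ge\alpha L-O(\log(tL)).$$
This proves Theorem 3.1(b). ∎

### 3.3 Other Partitions and Exact Answers

#### 3.3.1 Arbitrary Splitting Rules

A single tree might split on the lengths of the query intervals, use oblique cuts, cluster the queries, or route them with small networks. In each case, the bits read along a root-to-leaf path determine both a set of queries and the function used on that set. This alone implies the lower bound, without any logarithmic loss.

**Theorem 3.7.** *Let $w\ge1$, and fix a family of at most $2^w$ pairs $(C,g)$, where $C\subseteq\mathcal Q$ and $g:C\to\mathbb R$ are measurable. There is a distribution $\chi$, with density between $1/2$ and $3/2$, with the following property. If the sets of $S$ of these pairs partition $\mathcal Q$, and the resulting function has `COUNT` error $\|\hat f-f_\chi\|_1\le2\varepsilon$, then*
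$$S=\Omega\big((\varepsilon w)^{-2d}\big).$$

By Theorem 3.1(a) and Proposition 3.2(a), kd-trees match this bound up to logarithmic factors.

#### 3.3.2 Exact Counting

**Corollary 3.8.** *Let positions and query bounds be multiples of $1/u$, where $u=2^{\lceil2\log(3n)\rceil}$. Suppose $t\le\log^{O(1)}n$ and the label size is a sufficiently large power of $\log n$. Then answering all `COUNT` queries exactly on $n$ records takes $n^{\alpha_d(t,0)}$ space in the worst case, up to powers of $\log n$. For $d\ge2$, the number of trees needed for space $n\log^{O(1)}n$ is $\Theta((\log n/\log\log n)^{d-1})$.*

*Proof.* For the upper bound, use Theorem 3.1(a) with $\varepsilon=1/(3n)$ and round $n\hat f$ to the nearest integer.

For the lower bound we use a result of [1]. For every Borel probability measure on $[0,1]^d$ and every $n\ge2$, there are $n$ points whose empirical measure differs from it by $O((\log n)^{d-1/2}/n)$ on every axis-parallel box.

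An exact forest extends to real queries by rounding their bounds up to multiples of $1/u$. It remains exact, and its leaves remain boxes. Take $\varepsilon=(\log n)^d/n$, and let $\chi$ be given by Theorem 3.1(b) for the extended inference rule. Let $D$ consist of the $n$ points from [1], rounded down. Then $\|f_D-f_\chi\|_1\le2\varepsilon$ for large $n$, so Theorem 3.1(b) applies with $\omega=O(\log L/L)$. Inequality (2) gives the stated space bound, and Proposition 3.2(d) gives the last claim. ∎

## 4 Related Work

**Learned Models.** In our notation, the DQD bound [19] gives space and time $\tilde O(\varepsilon^{-2d})$ for one network, for Lipschitz query functions and large databases. Theorem 3.1 shows that this same space is the price of polylogarithmic time with one tree. Zeighami and Shahabi [18] bound total model size. Wei and Yi [17] give tight space bounds for approximate counting in the plane. Neither work bounds space in terms of query time.

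The closest lower bounds for partitioned learned models are those of Croquevielle, Sokolovskii and Heinis [8]. They treat one-dimensional indexes with a single partition, with explicit bounds for constant and linear leaf models. Arya, da Fonseca and Mount [2] analyze a quadtree with small leaf structures for approximate polytope membership.

**Range Searching.** Trading more lookups for a smaller space exponent goes back to Bentley and Maurer [4]. Cormode, Garofalakis and Shekelyan [7] study how overlapping grids on the *data* space reduce histogram size. We know of no earlier determination of the exponent for a given number of partitions in general dimension.

For near-linear space, query time $O((\log n/\log\log n)^{d-1})$ is achievable [11]. Chazelle [6] proves a lower bound of this order in the semigroup model, and Pătraşcu [14] proves one for $d=2$ in the cell-probe model. Our lower bounds restrict a different aspect of the structure. Stored information and arithmetic are arbitrary, but the queries that read a given label must form a box. They are not cell-probe bounds, for which major barriers are known [10].

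**Techniques.** Our construction combines range trees [3] with the truncation used in sparse grids [5]. Superposing signed Haar functions of all shapes with a fixed volume is due to Roth [16]. Encoding the few cells that answer many queries is familiar from data structure lower bounds [13, 14]. The new steps are the use of loads to extract a covering from an arbitrary forest and the matching construction for every covering.

## 5 Conclusion

We determined the worst-case time/space/accuracy trade-off of partitioned query models for `COUNT` and `SUM`, up to logarithmic factors. One partition pays heavily for speed, and a covering problem gives exactly how much further partitions save. These results concern what a model can represent, and we have not studied whether training finds such forests. It remains open whether splits that are not parallel to the query bounds improve the exponent when $t\ge2$.

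## A Proofs

### A.1 Proof of Technical Lemmas for Theorem 3.1

#### A.1.1 Proof of Expansion Lemma 3.3

We use induction on $d$. The case $d=0$ is the constant 1.

Realize $X$ as a function of a uniform variable $\zeta\in[0,1)$, listing its values in order of first coordinate. Then $X_1<y_1$ exactly when $\zeta<F(y_1)$, where $F(y_1)=\Pr[X_1<y_1]$.

Let $n_j=\lfloor2^jF(y_1)\rfloor$ for $j\ge0$. This is a nondecreasing, left-continuous step function of $y_1$. It has at most $2^j$ breakpoints, all at values of $X_1$. By binary expansion, $[0,F(y_1))$ is the disjoint union of the intervals
$$I_j=[(n_j-1)2^{-j},\,n_j2^{-j})$$
over those $j$ for which $n_j$ is odd. The required probability is therefore
$$\sum_{j:\,n_j\text{ odd}}2^{-j}\Pr[X_i<y_i\text{ for all }i\ge2\mid\zeta\in I_j].$$
On each interval where $n_j$ is constant and odd, define the functions $\phi_{(j,k_2,\dots,k_d)}$ by applying the induction hypothesis to the conditional distribution. Set them to zero where $n_j$ is even. ∎

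#### A.1.2 Proof of Shared Tree Lemma 3.4

Build the tree in $d$ stages, cutting only $q_i^-$ and $q_i^+$ in stage $i$. Consider a cell at the start of stage $i$ and one of the functions, with shape $(s,k)$. Write $h=h_i^{s_i}$, and suppose the cell meets $A$ level-$(i-1)$ pieces of the function. Initially $A=1$.

These pieces have at most $A2^{k_i}$ breakpoints on coordinate $q_i^{s_i}$, counted with multiplicity. Sort them. If the list has length $r>0$, cut at every $\lceil r/2^h\rceil$-th entry. This makes at most $2^h$ cuts and leaves at most $A2^{k_i-h}$ breakpoints in the interior of any resulting interval. Each new cell therefore meets at most
$$A+A2^{k_i-h}\le2A\,2^{(k_i-h)_+}$$
level-$i$ pieces. Further cuts cannot increase this number.

Make the cuts for all the functions. Within each cell, coordinate $q_i^\pm$ is cut into at most $K2^{h_i^\pm}+1\le2K2^{h_i^\pm}$ intervals, which we arrange by balanced binary splits. Multiplying over the stages gives both counts, and adding the depths gives the height. ∎

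#### A.1.3 Proof of Guessing Lemma 3.5

For a word $\pi$, let $g$ be the number of guesses and $b$ the number of wrong ones. If $\pi$ is fixed, then $\mathbb E_\xi4^{-b}=(5/8)^g$. For the word chosen as a function of $\xi$, bound its term by the sum over all words. Kraft's inequality gives
$$\mathbb E\big[2^{-|\pi|}(8/5)^g4^{-b}\big]\le\sum_\pi2^{-|\pi|}\le1.$$
By Jensen's inequality, $\log(8/5)\,\mathbb Eg\le\mathbb E|\pi|+2\,\mathbb Eb$. Finally, $\log(8/5)>1/2$. ∎

### A.2 Proof of Proposition 3.2

*Part (a).* The vertices of the ball force $\beta_i^\pm\ge1-\omega$. The box with equality contains $(1-\omega)y$ for every $y$ in the ball, so it suffices.

*Part (b).* For $d=1$, use $[-1,0]$ and $[0,1]$. Width 1 is needed to reach an endpoint.

For $d=2$, give each of the four edges of the ball length 1, and cut the boundary into $t$ arcs of length $4/t$. The smallest anchored box containing one boundary point has width 1. As an arc is extended at unit speed, one coordinate moves toward zero and the other moves away from zero at unit speed. The width thus grows at rate at most 1. Each arc therefore lies in an anchored box of width $1+4/t$, and by convexity these boxes cover the ball.

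Conversely, let $\alpha=\alpha_2(t,0)$, so $1\le\alpha\le3$. We may assume all $\beta_i^\pm\le1$. A box covers boundary length
$$\sum_s(\beta_1^{s_1}+\beta_2^{s_2}-1)_+.$$
View the four terms as the edges of a 4-cycle whose vertices carry the numbers $\beta_i^\pm$. If all four are positive, the sum is at most $2\alpha-4\le\alpha-1$. If $r\in\{1,2,3\}$ of them are positive, at most $r-1$ vertices occur in two positive terms. The sum is then at most $\alpha+(r-1)-r=\alpha-1$. Hence $t(\alpha-1)\ge4$.

*Part (c).* For the upper bound, use part (a) if $t<4$. Otherwise let $g=\lfloor\frac12\log t\rfloor$, and divide the coordinates into $g$ groups of size at most $2d/g$. For each $r\in\mathbb N^g$ with $|r|\le g$, take the box with $\beta_i^\pm=(r_l+1)/g$ for $i$ in group $l$. There are $\binom{2g}{g}\le t$ such boxes, each of width at most $8d/g$. A point $y$ of the ball lies in the box with $r_l=\lfloor g\sum_{i\in\text{group }l}|y_i|\rfloor$.

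For the lower bound, let $j=\lceil\log t\rceil\le d$. Consider the points with $j$ coordinates equal to $\pm1/j$ and the rest zero. There are $2^j\binom dj\ge(2d/j)^j$ of them. In a box of width $\alpha$, at most $j\alpha$ of the numbers $\beta_i^\pm$ reach $1/j$. The box therefore contains at most $\binom{\lfloor j\alpha\rfloor}{j}\le(e\alpha)^j$ of these points. Since $t\le2^j$, a covering requires $\alpha\ge d/(ej)$.

*Part (d).* Let $T=\{y\ge0:\sum_iy_i=1\}$. If $\sum_i\beta_i=1+\delta$ with $\delta\ge0$, then
$$\{y:y\le\beta,\ \textstyle\sum_iy_i=1\}=\beta-\delta T.$$
In particular, a box of width at most 1 contains at most one point of $T$, so $\alpha_d(t,0)>1$.

Let $\nu(\delta)$ be the least number of translates of $-\delta T$ that cover $T$. Then $\delta^{d-1}\nu(\delta)\to\vartheta_{d-1}$ as $\delta\to0$. This is the usual description of covering density as a limit over large cubes [15], applied after approximating $T$ from inside and outside by finitely many cubes.

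A translate $\beta-\delta T$ that meets $T$ has $\beta\ge0$, and so it gives an anchored box $\prod_i[0,\beta_i]$ of width $1+\delta$. Treating all orthants in this way covers the ball with $2^d\nu(\delta)$ boxes.

Conversely, let $\delta<1/(2d)$, and keep from each facet of the ball the points whose coordinates all have absolute value at least $2\delta$. This part is a copy of $T$ scaled by $1-2d\delta$. An anchored box meeting two such parts has width at least $1+2\delta$. So a box of width at most $1+\delta$ meets at most one, and it does so within a translate of that facet scaled by $-\delta$. At least $2^d\nu(\delta/(1-2d\delta))$ boxes are therefore needed.

The least number of boxes of width $1+\delta$ is thus $(1+o(1))2^d\vartheta_{d-1}\delta^{1-d}$. Inverting this relation proves the claim. ∎

### A.3 Proof of Theorem 3.7

We use the coordinates and the function $H$ of Sec. 3.2.3. Let $N$ be an even integer, chosen below. For each of the $2d$ query coordinates $c=(i,\pm)$, draw $N$ independent uniform signs $\xi_c(j)$. In orthant $s$, use the density
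$$1+\frac1{2d}\sum_i\xi_{(i,s_i)}(\lfloor Ny_i\rfloor)H(Ny_i).$$
On central queries, the query function is $f_0(z)+\sum_c\xi_c(\lfloor Nz_c\rfloor)\psi_c(z)$, where
$$\psi_{(i,\pm)}(z)=\frac{\langle Nz_i^\pm\rangle}{4dN}\prod_{l\ne i}\frac{z_l^-+z_l^+}{2}.$$
Let $Z$ be the set where $z_c\ge1/2$ and $\langle Nz_c\rangle\ge1/4$ for all $c$. It has volume $16^{-d}$. On $Z$, every $\psi_c$ is at least $\psi=2^{-d-3}/(dN)$.

Put $R=32dw$ and $v_0=2(R/N)^{2d}$. Fix a pair $(C,g)$ such that $A=C\cap Z$ has volume $v\ge v_0$. Call a slab $\{z:\lfloor Nz_c\rfloor=j\}$ *heavy* if it contains more than $v/R$ of the volume of $A$, and *light* otherwise.

Each coordinate has at most $R$ heavy slabs. The points whose slabs are all heavy therefore have volume at most $(R/N)^{2d}\le v/2$. Hence, for some coordinate $c$, the light slabs contain volumes $v_j\le v/R$ of $A$ whose sum $v'$ is at least $v/(4d)$.

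Condition on the signs of the other coordinates. The integrated error of $g$ on the part of $A$ in slab $j$ now depends only on $\xi_c(j)$. By the triangle inequality, it is at least $\psi v_j$ for one of the two values of that sign. These signs are independent. By Hoeffding's inequality, the error on $A$ is at least $\psi v'/4\ge\psi v/(16d)$, except with probability at most
$$\exp\Big(-\frac{v'^2}{8\sum_jv_j^2}\Big)\le\exp\Big(-\frac{Rv'}{8v}\Big)\le e^{-w}.$$
Since $2^we^{-w}<1$, one choice of signs gives this error bound for all pairs with $v\ge v_0$. Let $\chi$ be the corresponding distribution.

Suppose a model has $Sv_0\le16^{-d}/2$. Then its pairs with $v\ge v_0$ cover at least half of $Z$, so its mean error on central queries is at least $\psi16^{-d}/(32d)$. Choose $N$ to be the largest even integer for which this quantity exceeds $2^{d+1}\varepsilon$. Then $N=\Theta(1/\varepsilon)$, and every model with error at most $2\varepsilon$ has
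$$S>\frac{16^{-d}}{2v_0}=\Omega\big((\varepsilon w)^{-2d}\big).\qquad∎$$
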